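# A conjugate characterization of asymptotic well behavior in Banach spaces without local conicity

Claude

*Autonomous unpublished manuscript*

Let $g$ be a closed proper convex function on a normed space and $f$ its conjugate. Cominetti (1994) proved that, when $\operatorname{dom}\partial g$ is locally conical at $0$, all stationary sequences of $f$ are minimizing if and only if $2g(y)-g(2y)\to g(0)$ as $y\to0$ in $\operatorname{dom}\partial g$. We show that the conicity assumption can be removed exactly when the space is complete. We also show that it does not follow from well behavior, even in the plane, which answers a question in that paper. In a Banach space, and for $f$ bounded below, well behavior is proved to mean that $g=g(0)+p+o(1)$ near $0$ with $p$ closed and sublinear. As an application we determine which domains of $g$, in a Banach space, guarantee well behavior by themselves.

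**Keywords:** Convex duality, asymptotically well behaved convex functions, Fenchel conjugate, sublinear functions, completeness, constraint qualifications.

## 1. Introduction

Our purpose is to decide, from the value function of a convex program near the origin, whether all stationary sequences of the dual problem are minimizing.

We use the perturbational scheme of duality. Let $X$ be a locally convex space, $Y$ a real normed space, and $\varphi$ a closed proper convex function on $X\times Y$. The marginal function is $v(y):=\inf_x\varphi(x,y)$, and the dual problem is

$$(D)\qquad \inf\{v^*(y^*):y^*\in Y^*\}.$$

We assume throughout that $v^*$ is proper, and write

$$f:=v^*,\qquad g:=v^{**},\qquad m:=\inf f=-g(0)\in[-\infty,+\infty[.$$

The choice $\varphi(x,y)=g(y)$ shows that $g$ may be any closed proper convex function on $Y$.

By a theorem of Moreau (1964), $f$ is weak* inf-compact exactly when $g$ is finite and continuous at $0$. Auslender and Crouzeix (1989) introduced a weaker property, *asymptotic well behavior*, which asks that $f(y_k^*)\to m$ whenever $d(0,\partial f(y_k^*))\to0$. One would like a counterpart of Moreau's theorem for this property. Angleraud (1992) obtained a necessary condition and a different sufficient condition on $g$. Cominetti (1994), Thm. 4.5, then proved that

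$$\lim_{\substack{y\to0\\ y\in\operatorname{dom}\partial g}}[2g(y)-g(2y)]=g(0)\tag{1}$$

is sufficient, and that it is necessary if $\operatorname{dom}\partial g$ is locally conical at $0$. He left open whether well behavior implies this last hypothesis.

Well behavior in Banach spaces has also been described by the existence of a global error bound at each level $\alpha>m$; see Lemaire (1992), Penot (1998), Zălinescu (2002), §3.10, and Azé and Corvellec (2004). An error bound at a given level has in turn a dual formulation through Lagrange multipliers; see Boţ and Csetnek (2012), Lemma 1, and the work of Zălinescu cited there. These criteria involve one condition for each level. We know of no published characterization by a single limit at the origin that is free of a hypothesis on the domain. (An unpublished preprint of Azé and Michel on dual characterizations of this class was not available to us.)

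In §2 we study the tangents to $g$ along rays. This replaces the step of Cominetti's proof that needs a subgradient at the point $2y$.

In §3 we prove the main result: if $Y$ is a Banach space, (1) characterizes well behavior with no further hypothesis. When $m$ is finite, both are equivalent to the continuity of $g$ at $0$ up to a sublinear term. These statements follow from exact formulas for the worst limit of $f$ along stationary sequences. The limit formulas hold in every normed space if approximate subgradients are allowed.

In §4 we answer Cominetti's question in the negative, and show that (1) fails to be necessary in every incomplete normed space.

In §5 we apply the main result to find, in Banach spaces, the weakest condition on the domain of $g$ that ensures well behavior.

Conjugates and subdifferentials refer to the pairing of $Y$ with $Y^*$, so that $\partial f(y^*)\subset Y$. For $\epsilon\ge0$, both $y\in\partial_\epsilon f(y^*)$ and $y^*\in\partial_\epsilon g(y)$ mean $f(y^*)+g(y)\le\langle y^*,y\rangle+\epsilon$. We write $B_r$ for the open ball of radius $r$ about $0$ in $Y$. A set $A$ is *locally conical at $0$* if $0\in\overline A$ and $\mathbb R_+A\cap B_r\subset A$ for some $r>0$. Limits as $y\to0$ in a set allow $y=0$ if the set contains it. They impose no condition if $0$ is not in its closure, and $\sup\emptyset=-\infty$. For real $\alpha>m$ we put

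$$\sigma_\alpha(y):=\sup\{\langle y^*,y\rangle:f(y^*)\le\alpha\}.$$

This function is closed, proper and sublinear, and Fenchel's inequality gives

$$\sigma_\alpha\le g+\alpha.\tag{2}$$

## 2. Tangents along rays

In an incomplete space exact subgradients may be scarce, so we consider two kinds of sequences.

**DEFINITION 2.1** *A sequence $\{y_k^*\}$ is* stationary *if $d(0,\partial f(y_k^*))\to0$. It is* approximately stationary *if there are $\epsilon_k\to0$ and $y_k\in\partial_{\epsilon_k}f(y_k^*)$ with $y_k\to0$. The function $f$ is* asymptotically well behaved *if $f(y_k^*)\to m$ for each stationary sequence.*

For $y\in\operatorname{dom}g$ and $\lambda>1$ set

$$\Delta_\lambda(y):=\frac{g(\lambda y)-\lambda g(y)}{\lambda-1}=\frac{g(\lambda y)-g(y)}{\lambda-1}-g(y).$$

By convexity, $\Delta_\lambda(y)$ is nondecreasing in $\lambda$ and $\Delta_\lambda(y)\ge m$. If $m$ is finite, $\Delta_\lambda(0)=m$. Define

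$$\omega(r):=\sup\{\Delta_\lambda(y):y\in\operatorname{dom}g,\ \lambda>1,\ \lambda y\in B_r\},\qquad \kappa:=\inf_{r>0}\omega(r).$$

These numbers belong to $[m,+\infty]$.

For $\epsilon=0$ the first lemma is Cominetti's proof that (1) is sufficient.

**LEMMA 2.2** *If $y^*\in\partial_\epsilon g(y)$ and $\lambda>1$, then $f(y^*)\le\Delta_\lambda(y)+\lambda\epsilon/(\lambda-1)$.*

**PROOF.** We have

$$g(\lambda y)\ge\lambda\langle y^*,y\rangle-f(y^*)\ge\lambda g(y)+(\lambda-1)f(y^*)-\lambda\epsilon.\qquad\blacksquare$$

For the opposite estimate we draw a tangent from the point $(0,-\gamma)$ to the graph of $g$ over a ray. The contact point always lies in $\operatorname{dom}g$, even if $g(\lambda y)=+\infty$. We shall use the theorem of Brøndsted and Rockafellar (1965): if $Y$ is Banach, $\epsilon>0$ and $y^*\in\partial_\epsilon g(z)$, there are $z'$ and $z^*\in\partial g(z')$ with $\|z'-z\|\le\sqrt\epsilon$ and $\|z^*-y^*\|_*\le\sqrt\epsilon$.

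**LEMMA 2.3** *Let $m<\gamma<\omega(r)$. There exists $z\in B_r\cap\operatorname{dom}g$ such that:*

*(a) $\Delta_\lambda(z)\ge\gamma$ for all $\lambda>1$.*

*(b) For each $\epsilon>0$ some $y^*\in\partial_\epsilon g(z)$ satisfies $|f(y^*)-\gamma|<2\epsilon$.*

*If $Y$ is Banach, we have in addition:*

*(c) For each $\eta>0$ there are $z'\in B_r$ and $z^*\in\partial g(z')$ with $f(z^*)>\gamma-\eta$.*

**PROOF.** Choose $y\in\operatorname{dom}g$ and $\mu>1$ with $\mu y\in B_r$ and $\Delta_\mu(y)>\gamma$. The function

$$\psi(t):=\frac{g(ty)+\gamma}{t},\qquad 0<t\le\mu,$$

is lower semicontinuous, and $\Delta_\mu(y)>\gamma$ means $\psi(1)<\psi(\mu)$. Since $g(0)+\gamma>0$ and $g$ is lower semicontinuous, $\psi(t)\to+\infty$ as $t\downarrow0$. Hence $\psi$ attains a finite minimum at some $t_0\in\,]0,\mu[$.

The convex function $t\mapsto g(ty)+\gamma-t\psi(t_0)$ has the local minimum $0$ at $t_0$, so it is nonnegative for all $t>0$. For $z:=t_0y$ this reads

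$$g(sz)\ge s(g(z)+\gamma)-\gamma\qquad\text{for all }s>0,\tag{3}$$

and (a) follows.

By (3), the compact segment

$$\{(sz,\ s(g(z)+\gamma)-\gamma-\epsilon):\tfrac12\le s\le2\}$$

does not meet the closed convex set $\operatorname{epi}g$, so a closed hyperplane separates them strictly. This hyperplane is not vertical, since it separates $(z,g(z)-\epsilon)$ from $(z,g(z))$. It is therefore the graph of a continuous affine minorant of $g$, with slope $y^*$ say. The largest minorant with this slope, $h:=\langle y^*,\cdot\rangle-f(y^*)$, then satisfies

$$h\le g,\qquad h(sz)>s(g(z)+\gamma)-\gamma-\epsilon\quad\text{for }\tfrac12\le s\le2.$$

Taking $s=1$ we get $y^*\in\partial_\epsilon g(z)$. Taking $s=2$ and $s=\frac12$, and using $h(z)\le g(z)$, we get

$$f(y^*)=h(2z)-2h(z)>\gamma-\epsilon,\qquad f(y^*)=h(z)-2h(z/2)<\gamma+2\epsilon.$$

This proves (b).

If $Y$ is Banach, apply the Brøndsted–Rockafellar theorem to this pair $(z,y^*)$. The resulting pair $(z',z^*)$ satisfies

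$$f(z^*)\ge\langle z^*,z\rangle-g(z)\ge f(y^*)-\epsilon-r\sqrt\epsilon>\gamma-2\epsilon-r\sqrt\epsilon.$$

For small $\epsilon$ we also have $z'\in B_r$, which gives (c). ■

We next compare $g$ with $\sigma_\alpha$. Part (b) uses the multiplier argument that underlies the dual form of error bounds mentioned in §1.

**LEMMA 2.4** *Let $\omega(r)<\beta<\alpha$.*

*(a) If $y\in\operatorname{dom}g$, $\mu>1$ and $\mu y\in B_r$, then $\sigma_\alpha(y)-g(y)\le\beta+(\alpha-\beta)/\mu$.*

*(b) If $m$ is finite, then $g\le\sigma_\alpha-m$ on $B_r$.*

**PROOF.** (a) By (2) and the definition of $\omega(r)$,

$$\mu\sigma_\alpha(y)\le g(\mu y)+\alpha\le\mu g(y)+(\mu-1)\beta+\alpha.$$

(b) Let $y\in B_r$ with $\sigma_\alpha(y)<+\infty$. The number

$$\nu:=\sup\{\langle y^*,y\rangle-f(y^*):f(y^*)\le\alpha\}$$

is finite and at most $\sigma_\alpha(y)-m$. Since $\alpha>m$, Slater's condition holds. The constraint thus has a Lagrange multiplier, which we write as $\mu-1\ge0$:

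$$\langle y^*,y\rangle-\mu f(y^*)+(\mu-1)\alpha\le\nu\qquad\text{for all }y^*\in\operatorname{dom}f.$$

Equivalently, $\mu g(y/\mu)+(\mu-1)\alpha\le\nu$. If $\mu=1$ this says $g(y)\le\nu$. If $\mu>1$, then $y/\mu\in\operatorname{dom}g$ and $\Delta_\mu(y/\mu)\le\omega(r)<\alpha$, which again gives $g(y)\le\nu$. ■

## 3. Asymptotic well behavior without local conicity

We first compute the worst limit of $f$, whether or not $f$ is well behaved.

**THEOREM 3.1** *Let $Y$ be a normed space, $\lambda>1$ and $\alpha>m$. Then*

$$\kappa=\limsup_{\substack{y\to0\\y\in\operatorname{dom}g}}\Delta_\lambda(y)=\sup\Big\{\limsup_k f(y_k^*):\{y_k^*\}\text{ approximately stationary}\Big\},\tag{4}$$

$$\min\{\alpha,\kappa\}=\limsup_{\substack{y\to0\\y\in\operatorname{dom}g}}[\sigma_\alpha(y)-g(y)].\tag{5}$$

*If $m$ is finite, then*

$$\kappa-m=\inf\{b-a:\ p+a\le g\le p+b\text{ on a neighborhood of }0\},\tag{6}$$

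*where $a,b$ range over $\mathbb R$, $p$ ranges over the closed proper sublinear functions on $Y$, and $\inf\emptyset=+\infty$.*

*If $Y$ is Banach, stationary sequences suffice in (4), and for every $r>0$*

$$\omega(r)=\sup\{f(y^*):d(0,\partial f(y^*))<r\}.\tag{7}$$

**PROOF.** *Formula (4).* The definition of $\omega$ and Lemma 2.3(a) give

$$\sup_{B_{r/\lambda}\cap\operatorname{dom}g}\Delta_\lambda\ \le\ \omega(r)\ \le\ \sup_{B_r\cap\operatorname{dom}g}\Delta_\lambda,$$

the second inequality being trivial if $\omega(r)=m$. Letting $r\downarrow0$ proves the first equality.

By Lemma 2.2, every approximately stationary sequence satisfies $\limsup_kf(y_k^*)\le\kappa$. If $m<\gamma<\kappa$, Lemma 2.3(b) with $r=\epsilon=1/k$ gives such a sequence with $f(y_k^*)\to\gamma$. If $\kappa=m$ is finite, a minimizing sequence in $\operatorname{dom}f$ is approximately stationary, with $y_k=0$. If $\kappa=-\infty$ there is nothing more to prove.

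*Formula (5).* Call the upper limit $\rho$. By (2), $\rho\le\alpha$. If $\kappa<\beta<\alpha$, Lemma 2.4(a) gives $\rho\le\beta+(\alpha-\beta)/\mu$ for every $\mu>1$. Hence $\rho\le\min\{\alpha,\kappa\}$.

Conversely $\rho\ge m$, as one sees by taking $y=0$ when $m$ is finite. Let $m<\gamma<\min\{\alpha,\kappa\}$ and $r>0$, and take $z$ and $y^*$ from Lemma 2.3(b). For small $\epsilon$ we have $f(y^*)\le\alpha$, so

$$\sigma_\alpha(z)-g(z)\ge\langle y^*,z\rangle-g(z)\ge f(y^*)-\epsilon>\gamma-3\epsilon.$$

As $r$ and $\epsilon$ are arbitrarily small, $\rho\ge\gamma$.

*Formula (6).* Suppose $p+a\le g\le p+b$ near $0$. Evaluating at $0$ gives $b\ge-m$. For fixed $\mu>1$ and $y\in\operatorname{dom}g$ close enough to $0$,

$$g(\mu y)\le\mu p(y)+b\le\mu g(y)-\mu a+b.$$

By (4), $\kappa\le(b-\mu a)/(\mu-1)$. Letting $\mu\to\infty$ yields $\kappa\le-a$, hence $\kappa-m\le b-a$.

Conversely, for any real $\alpha'>\kappa$, inequality (2) and Lemma 2.4(b) give $\sigma_{\alpha'}-\alpha'\le g\le\sigma_{\alpha'}-m$ near $0$. So the infimum is at most $\alpha'-m$.

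*The Banach case.* If $y\in\partial f(y^*)\cap B_r$, choose $\mu>1$ with $\mu y\in B_r$. Lemma 2.2 gives $f(y^*)\le\omega(r)$. The reverse inequality in (7) follows from Lemma 2.3(c) if $\omega(r)>m$, and is trivial if $\omega(r)=-\infty$. If $\omega(r)=m$ is finite, it suffices that $B_r$ meet $\operatorname{dom}\partial g$, which holds by the Brøndsted–Rockafellar theorem at $0$. Finally, (7) with $r=1/k$ shows that stationary sequences suffice in (4). ■

We can now prove the main result.

**THEOREM 3.2** *Let $Y$ be a Banach space, and fix any $\lambda>1$ and any real $\alpha>m$. The following are equivalent:*

*(a) $f$ is asymptotically well behaved.*

*(b) $\lambda g(y)-g(\lambda y)\to(\lambda-1)g(0)$ as $y\to0$ in $\operatorname{dom}\partial g$.*

*(c) $\lambda g(y)-g(\lambda y)\to(\lambda-1)g(0)$ as $y\to0$ in $\operatorname{dom}g$.*

*(d) $\liminf\,[g(y)-\sigma_\alpha(y)]\ge g(0)$ as $y\to0$ in $\operatorname{dom}g$.*

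*(e) Every approximately stationary sequence is minimizing.*

*When $m$ is finite they are also equivalent to:*

*(f) There is a closed proper sublinear function $p$ such that, for every $\eta>0$,*

$$p-\eta\le g-g(0)\le p+\eta\quad\text{on a neighborhood of }0.$$

*In that case one may take $p=\sigma_\alpha$.*

*If $Y$ is only normed, (c), (d), (e) and, for finite $m$, (f) remain equivalent, and (c) $\Rightarrow$ (b) $\Rightarrow$ (a).*

**PROOF.** Let $Y$ be normed. Since $\Delta_\lambda\ge m$ and $f\ge m$, formula (4) shows that (c) and (e) are each equivalent to $\kappa=m$. So is (d), by (5) and $\alpha>m$.

Suppose $m$ is finite. Then (f) implies $\kappa=m$ by (6). Conversely, if $\kappa=m$, Lemma 2.4(b) gives $g-g(0)\le\sigma_\alpha$ near $0$. The lower bound in (f), with $p=\sigma_\alpha$, follows from (d) on $\operatorname{dom}g$ and is trivial elsewhere.

The implication (c) $\Rightarrow$ (b) is immediate, and (b) $\Rightarrow$ (a) follows from Lemma 2.2. If $Y$ is Banach, (a) implies $\kappa=m$ by the last part of Theorem 3.1. ■

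The equivalence of (a) and (b) for $\lambda=2$ is Cominetti's theorem with its hypothesis removed. Condition (f) is the counterpart of Moreau's theorem: inf-compactness is the case where one can take $p=0$, and well behavior allows an arbitrary closed proper sublinear $p$. It is also an order zero analogue of the duality between well conditioning and first order approximation of the conjugate, for which see Cornejo et al. (1997).

**REMARK.** In contrast with Moreau's theorem, a bounded error cannot replace the vanishing error in (f). On $\mathbb R^2$ let $p(s,t)=s^2/t$ for $t>0$, with $p(0,0)=0$ and $p=+\infty$ elsewhere. For $g=p$ the conjugate is well behaved, although $g$ is unbounded on its domain near $0$. For $g=\max\{p-1,0\}$ we have $p-1\le g\le p$ and $m=0$. But $\Delta_2(s,s^2)=1$ for $s\ne0$, so $\kappa=1$.

**REMARK.** Let $Y$ be Banach. Formula (7) and Lemma 2.2 also transfer rates. For finite $m$ and $q>0$, one has $f(y^*)-m=O(d(0,\partial f(y^*))^q)$ as this distance tends to $0$ if and only if $g(2y)-2g(y)+g(0)=O(\|y\|^q)$ as $y\to0$ in $\operatorname{dom}g$.

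Moreover, condition (c) is additive in $g$. So if $g_1^*$ and $g_2^*$ are well behaved and $g_1+g_2$ is proper, then $(g_1+g_2)^*$ is well behaved, with no qualification condition.

## 4. Local conicity and completeness

If $Y$ is Banach, $m$ is finite and $f$ is well behaved, condition (f) shows that $\operatorname{dom}g$ agrees near $0$ with the cone $\operatorname{dom}p$. Thus $\operatorname{dom}g$ itself is locally conical, and not only its closure, as in Angleraud (1992), Thm. 6. The same is not true of $\operatorname{dom}\partial g$. Our example is a variation on the one used in Rockafellar (1970), §23, to show that this set may be nonconvex.

**PROPOSITION 4.1** *There is a closed proper convex function $g$ on $\mathbb R^2$ whose conjugate attains its minimum and is asymptotically well behaved, while $\operatorname{dom}\partial g$ is not locally conical at $0$.*

**PROOF.** Let $F:=\{0\}\cup\{3^{-k}:k\ge0\}$. Define

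$$g(s,t):=\max\{s^2-\sqrt t,\ s^2-d(s,F)^2\}\quad\text{for }t\ge0,$$

and $g:=+\infty$ for $t<0$. Since $s^2-d(s,F)^2=\max_{a\in F}(2as-a^2)$, the function $g$ is convex. It is continuous on its domain, a closed half-plane. Hence (c) of Theorem 3.2 holds and $f$ is well behaved.

For $a\in F$ we have $g(a,0)=a^2$ and $g(s,t)\ge2as-a^2$, so $(2a,0)\in\partial g(a,0)$. The case $a=0$ shows that $f$ attains its minimum.

For $s\notin F$ we have $g(s,t)=s^2-\sqrt t$ for small $t\ge0$, so $\partial g(s,0)=\emptyset$. Therefore $\operatorname{dom}\partial g$ contains every point $(3^{-k},0)$ and none of the points $(2\cdot3^{-k},0)$. ■

So Theorem 3.2 cannot be obtained by verifying Cominetti's hypothesis. We now show that its completeness assumption is necessary. The set built below is a supportless convex set of the kind studied by Borwein and Tingley (1985) and Fonf (1994). We give the construction in the form we need.

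**THEOREM 4.2** *A normed space $Y$ is complete if and only if (1) holds for every closed proper convex function $g$ on $Y$ whose conjugate is asymptotically well behaved.*

**PROOF.** Theorem 3.2 gives one implication. Suppose $Y$ is incomplete, and take a point $\hat y$ of the completion $\hat Y$ that is not in $Y$. Approximating $\hat y$ rapidly from $Y$, we may write

$$\hat y=\sum_{n\ge1}a_ne_n,\qquad a_n=2^{-n-1},\quad e_n\in Y,\quad e_n\to0.$$

The linear span $M$ of the $e_n$ is infinite dimensional, for otherwise it would contain $\hat y$. Since $e_n\to0$, the convex set

$$Q:=\Big\{\sum_n b_ne_n:\sum_n|b_n|\le1\Big\}$$

is compact in $\hat Y$. Thus $C:=(Q-\hat y)\cap Y$ is convex, closed in $Y$ and totally bounded. As $\sum a_n=\frac12$, it contains $0$ and all the points $\pm e_n/2$.

Let $g$ be the indicator function of $C$. Then $f$ is the support function of $C$, $m=0$, and $\operatorname{dom}\partial g=C$.

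We claim that $f=0$ on $\operatorname{dom}\partial f$, so that $f$ is well behaved. Suppose $y^*$ attains its supremum over $C$ at $y=\sum b_ne_n-\hat y$, where $\sum|b_n|\le1$. Extend $y^*$ continuously to $\hat Y$, and assume that $\mu:=\max_n|\langle y^*,e_n\rangle|$ is positive. Choose $j$ and a sign $\theta$ with $\langle y^*,\theta e_j\rangle=\mu$. The points

$$\Big(1-\sum_{n>N}a_n\Big)\theta e_j+\sum_{n>N}a_ne_n-\hat y$$

belong to $C$ and converge to $\theta e_j-\hat y$. It follows that $\sum b_n\langle y^*,e_n\rangle\ge\mu$. This forces $b_n=0$ whenever $|\langle y^*,e_n\rangle|<\mu$, hence for all large $n$. Then $\hat y=\sum b_ne_n-y$ lies in $Y$, a contradiction. So $\mu=0$, the functional $y^*$ vanishes on $C$, and the claim is proved.

If (1) held, there would be $r>0$ such that $2y\in C$ for all $y\in C\cap B_r$. Every $y\in M\cap B_r$ has $2^{-k}y\in C$ for some $k$, and repeated doubling would give $y\in C$. A ball of the infinite dimensional space $M$ would then be totally bounded, which is impossible. ■

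## 5. The weakest condition on the domain

Cominetti (1994), Prop. 4.3, derives well behavior from the condition of Attouch and Brézis (1986) that $\mathbb R_+\operatorname{dom}v$ be a closed subspace. A finite dimensional version is in Auslender et al. (1993). We now ask how far such a condition can be weakened. For a convex set $C\subset Y$ consider

$$(H)\qquad \mathbb R_+C=L+\mathbb R_+a_1+\dots+\mathbb R_+a_n,\quad L\text{ a closed subspace},\ n\ge0,\ a_i\in Y.$$

Polyhedrality is known to govern the continuity of all closed convex functions on a given set. See Gale et al. (1968) and Ernst (2013) in finite dimensions, and Ernst (2017) for closed convex sets spanning a Banach space. For an individual function, well behavior of the conjugate is weaker than continuity. Nevertheless the same geometry appears, also when $C$ is not closed and when $0\notin C$.

**LEMMA 5.1** *Let $K$ be a closed convex cone in $Y$ that is not the sum of a closed subspace and a finitely generated cone. There is a sequence $\{w_k^*\}\subset Y^*$ such that the sets $\{y\in K:\langle w_k^*,y\rangle>0\}$ are nonempty and pairwise disjoint.*

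**PROOF.** Let $K^+$ be the cone of continuous linear functionals that are nonnegative on $K$. By the bipolar theorem, their common kernel is the closed subspace $L:=K\cap(-K)$. Let $W$ be the linear span of their restrictions to $K$. Since $K\ne L$, we have $W\ne\{0\}$.

Choose $u_i^*\in K^+$, $i\in I\subset\mathbb N$, with $\|u_i^*\|_*\le2^{-i}$ and with linearly independent restrictions to $K$. We require these to form a basis of $W$ if $\dim W<\infty$, and we take $I$ infinite otherwise. Put

$$u^*:=\sum_iu_i^*,\qquad Ty:=(\langle u_i^*,y\rangle)_{i\in I},\qquad A:=\{Ty:y\in K,\ \langle u^*,y\rangle=1\}.$$

If $y\in K$ and $\langle u^*,y\rangle=0$, then $Ty=0$. Hence $TK=\mathbb R_+A$. The closure $Q$ of $A$ in $[0,1]^I$ is compact, convex and metrizable.

We claim that $Q$ has infinitely many extreme points. Otherwise $Q$ is a polytope. The coordinate functions are linearly independent on $Q$, so $I$ is finite and the $u_i^*$ span $W$. Then $\ker T\cap(K-K)=L$. Thus $T$ induces an injective linear map on the finite dimensional space $(K-K)/L$, in which $K/L$ is closed. Consequently $TK$ is closed and $A=Q$. Lifting the vertices of $Q$ to points $a_i\in K$ gives $K=L+\sum\mathbb R_+a_i$, contrary to the assumption.

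We may therefore choose a sequence of extreme points of $Q$ with pairwise disjoint neighborhoods. By Choquet's lemma, the open slices containing an extreme point of a compact convex set form a base of its neighborhoods. So there are nonempty pairwise disjoint slices $\{q\in Q:\ell_k(q)>\gamma_k\}$, where each $\ell_k$ is linear and depends on finitely many coordinates. Each slice meets $A$, and $w_k^*:=\ell_k\circ T-\gamma_ku^*$ has the required properties. ■

**THEOREM 5.2** *Let $Y$ be a Banach space, and let $C$ be the domain of some closed proper convex function on $Y$, with $0\in\overline C$. The following are equivalent:*

*(a) Every closed proper convex function with domain $C$ has an asymptotically well behaved conjugate.*

*(b) $C$ satisfies $(H)$.*

**PROOF.** Write $K:=\mathbb R_+C$.

(b) $\Rightarrow$ (a). Let $\operatorname{dom}g=C$. We discard the generators $a_i$ that vanish and rescale the others so that $a_i\in C$. We first find constants $\rho>0$ and $N$ such that

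$$\text{each }y\in K\setminus\{0\}\text{ has a positive multiple }w\text{ with }\|w\|\ge\rho\text{ and }g(w)\le N.\tag{8}$$

If $0\notin C$, convexity prevents $K$ from containing a line, so $L=\{0\}$. The polytope $\operatorname{conv}\{a_1,\dots,a_n\}\subset C$ is at positive distance from $0$ and meets every ray of $K$. Since $g$ is bounded above on it, (8) holds.

If $0\in C$, the restriction of $g$ to the Banach space $L$ has an absorbing domain. By Baire's theorem it is bounded above on some $L\cap B_\delta$. Hence $g$ is bounded above on

$$P:=\operatorname{conv}\big((L\cap B_\delta)\cup\{a_1,\dots,a_n\}\big).$$

By Carathéodory's theorem in $Y/L$, each $y\in K$ can be written $y=l+\sum t_ia_i$ with $l\in L$ and $t_i\ge0$, using only generators that are linearly independent modulo $L$. There are finitely many such families of generators, so $\|l\|+\sum t_i\le c\|y\|$ with $c$ independent of $y$. Thus $P$ is a neighborhood of $0$ in $K$, and (8) holds again.

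Now let $y\in C$ with $0<\|y\|<\rho/2$, and write the multiple in (8) as $w=\mu y$. Then $\mu\ge\rho/\|y\|>2$ and

$$\Delta_2(y)\le\Delta_\mu(y)\le\frac{N-\mu g(y)}{\mu-1}.$$

As $y\to0$ we have $\mu\to\infty$ and $\liminf g(y)\ge g(0)$. Therefore $\limsup\Delta_2(y)\le m$, and Theorem 3.2 applies.

(a) $\Rightarrow$ (b). Fix a closed proper convex function $g_0$ with domain $C$. We first show that no sequence $\{w_k^*\}\subset Y^*$ has both of these properties:

(i) Each $w_k^*$ is positive at some point of $C$.

(ii) For each $y\in C$, we have $\langle w_k^*,y\rangle\le0$ for all large $k$.

Suppose there is such a sequence. Since $\overline C$ is convex and contains $0$, (i) provides $y_k\in C$ with $\|y_k\|<1/k$ and $c_k:=\langle w_k^*,y_k\rangle>0$. For constants $N_k>0$ put

$$h_k:=N_k\max\{\langle w_k^*,\cdot\rangle-c_k,\,0\},\qquad g:=g_0+\sum_kh_k.$$

The function $g$ is closed and convex, and (ii) gives $\operatorname{dom}g=C$. Each $h_j$ is convex and vanishes at $0$, so $h_j(2y)\ge2h_j(y)$ for all $y$. Therefore

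$$g(2y_k)-2g(y_k)\ge g_0(2y_k)-2g_0(y_k)+N_kc_k.$$

We can choose $N_k$ so that the right side exceeds $k$. By Theorem 3.2, $g^*$ is not well behaved, contradicting (a).

Lemma 5.1 now shows that $\overline K$ is the sum of a closed subspace and a finitely generated cone. It remains to prove that $K$ is closed.

Suppose first that $0\notin C$. The sets $C_k:=\{y:g_0(y)\le k,\ \|y\|\le k\}$ increase to $C$, and we consider only indices for which they are nonempty. They are closed, bounded and convex, and do not contain $0$, so each cone $\mathbb R_+C_k$ is closed. If all these cones differed from $\overline K$, separation would give $w_k^*$ nonpositive on $C_k$ and positive somewhere on $C$. Such a sequence satisfies (i) and (ii), which is impossible. Hence $K\supset\mathbb R_+C_k=\overline K$ for some $k$.

Suppose now that $0\in C$. Theorem 3.2(f), applied to $g_0$, gives a closed sublinear function $p$ whose domain agrees with $C$ near $0$. Thus $\operatorname{dom}p=K$. If points $z_k\in K$ converged to a point outside $K$, lower semicontinuity would give $p(z_k)\to+\infty$. For large $k$ the points $y_k:=z_k/p(z_k)$ would then lie in $C$, tend to $0$ and satisfy $p(y_k)=1$. The function $g:=g_0+(\max\{p,0\})^2$ is closed and convex, has domain $C$, and satisfies

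$$g(2y_k)-2g(y_k)=g_0(2y_k)-2g_0(y_k)+2\ge-g(0)+2.$$

By Theorem 3.2 this contradicts (a). So $K$ is closed. ■

We finish by returning to the marginal function.

**COROLLARY 5.3** *Let $Y$ be a Banach space and let $v^*$ be proper. If $\operatorname{dom}v$ satisfies $(H)$, then $v^*$ is asymptotically well behaved.*

**PROOF.** The cone in $(H)$ is closed, being the inverse image of a finitely generated cone in $Y/L$. Since $\operatorname{dom}v\subset\operatorname{dom}g\subset\overline{\operatorname{dom}v}$, the set $\operatorname{dom}g$ generates the same cone. If $0\in\overline{\operatorname{dom}g}$, Theorem 5.2 applies. Otherwise there are no stationary sequences. ■

The case $n=0$ recovers the well behavior asserted in Cominetti (1994), Prop. 4.3, without the assumptions made there on $X$.
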